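# The Banach spaces in which zeros of bounded maximal monotone mappings can be approximated

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E$ be a real Banach space with dual $E^*$. It is proved that some iterative method approximates a zero of every bounded maximal monotone map $A:E\to 2^{E^*}$ that has one if and only if $E$ is reflexive. In a nonreflexive space, every deterministic method based on exact values and resolvents, and every measurable randomized procedure, fails to converge even weakly to the solution for the subdifferential of some Lipschitz convex function with exactly one minimizer. If $E$ is separable, this function can be taken to have a Lipschitz gradient. The resolvent-free recursion of Chidume and Idu is then studied, in reflexive spaces, on the maps whose range and some zero lie in the unit balls. Parameters fixed in advance yield convergence for all these maps, under some equivalent strictly convex norm, if and only if $E$ is superreflexive. Under a given strictly convex norm, they yield convergence together with a uniform bound on the iterates if and only if that norm is uniformly convex. Applications are given to proximal point methods, to Hammerstein inclusions in spaces containing $c_0$, and to rates in convex minimization.

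**MSC:** 47H05; 47J25; 46B10; 46B20; 47H30; 03E15

**Keywords:** monotone mapping; iterative method; reflexive space; superreflexive space; uniform convexity

## 1 Introduction

Let $E\neq\{0\}$ be a real Banach space. A map $A:E\to2^{E^*}$ is *monotone* if $\langle x-y,a-b\rangle\ge0$ whenever $a\in Ax$ and $b\in Ay$. It is *maximal monotone* if it also has no proper monotone extension. We call $A$ *bounded* if its domain is $E$ and it carries bounded sets to bounded sets. The inclusion

$$0\in Au \tag{1.1}$$

covers the minimization of a convex function $f$, with $A=\partial f$. It also covers the Hammerstein equation $u+KFu=0$, with $A[u,v]=[Fu-v,Kv+u]$ on $E\times E^*$. Much of the literature on (1.1) carries convergence theorems from Hilbert spaces to larger classes of Banach spaces. We ask where this process must stop.

### 1.1 Convergence theorems

The proximal point algorithm [1] solves (1.1) by means of resolvents. Strongly convergent modifications are known in Hilbert spaces [2], in uniformly convex and uniformly smooth spaces [3], and in reflexive spaces [4]. Iterative regularization (Bruck [5]; see also [6]) uses only values of $A$. With $J$ the normalized duality map, it takes the following form.

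**Theorem 1.1** (Chidume and Idu [7]) *Suppose that $E$ is uniformly convex and uniformly smooth, and that $A$ is bounded, maximal monotone and has a zero. If $\lambda_n,\theta_n\in(0,1)$ obey suitable restrictions, involving the moduli of convexity of $E$ and $E^*$ and bounds for the data, then*

$$x_{n+1}=J^{-1}\big[Jx_n-\lambda_na_n-\lambda_n\theta_n(Jx_n-Ju)\big],\qquad a_n\in Ax_n, \tag{1.2}$$

*converges strongly to a zero of $A$.*

For a viscosity variant, see Tang [8]. None of these theorems applies in $L_1$ or $C[0,1]$.

### 1.2 Negative results

Three kinds of obstruction are known.

The first concerns worst-case accuracy after a given number of steps. It goes back to Nemirovski and Yudin [9]; see [10, 11] for later work, and Srebro, Sridharan and Tewari [12] for the connection with martingale type. The hard function depends on the number of steps, so these bounds do not exclude convergence for each function.

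The second concerns Turing computability of solutions [13, 14]. It is present already in Hilbert spaces, where convergent methods exist.

The third is closest to our subject. On a separable space $E$, the inverse of every bounded injective linear operator is regularizable if and only if $\dim E^{**}/E<\infty$ (Vinokurov, Petunin and Plichko [15]; see the survey [16]). This concerns inexact data. It gives no obstruction in nonreflexive spaces such as the James space.

The aim of this paper is to determine exactly what geometry is needed to solve (1.1). With the definitions of Section 2, we prove three equivalences.

1. A convergent method exists if and only if $E$ is reflexive (Theorem 4.1).
2. For reflexive $E$, recursion (1.2) admits preassigned parameters under some equivalent strictly convex norm if and only if $E$ is superreflexive (Theorem 4.2).
3. For reflexive and strictly convex $E$, it admits preassigned parameters that also bound the iterates uniformly if and only if $E$ is uniformly convex (Theorem 4.3). No smoothness is needed.

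The main contribution is necessity, above all Theorem 3.4. That theorem holds in every nonreflexive space and allows exact resolvents, unlimited memory and arbitrary deterministic rules. Sufficiency is obtained by refining the regularization argument of [5, 7].

Several ideas in the proofs have earlier sources. Kaufman [17] and Kurka [18] used nonreflexivity to code analytic sets in the study of norm-attaining functionals. Building a function in response to the queries is the technique of [9], and local smoothing of such functions appears in [10]. Allowing several successive limits follows [19].

## 2 Preliminaries

We write $B_E$ for the closed unit ball and $\mathbb N=\{0,1,\dots\}$. The duality map is $Jx=\{p\in E^*:\langle x,p\rangle=\|x\|^2=\|p\|^2\}$. The norm is *locally uniformly convex* if $\|x_n\|\to\|x\|$ and $\|x_n+x\|\to2\|x\|$ imply $x_n\to x$.

If $E$ is reflexive and strictly convex, $J^{-1}:E^*\to E$ is single-valued. It is norm continuous if $E$ is also locally uniformly convex. It is uniformly continuous on bounded sets if $E$ is uniformly convex. Put

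$$V(x,p)=\tfrac12\|x\|^2-\langle x,p\rangle+\tfrac12\|p\|^2 .$$

Then

$$\big|\|x\|-\|p\|\big|\le\sqrt{2V(x,p)}\le\|x\|+\|p\|. \tag{2.1}$$

For $p\in Jx$, $p'\in Jx'$ and $y\in E$, expansion gives

$$V(y,p')=V(y,p)+\langle x-y,p'-p\rangle+V(x,p'), \tag{2.2}$$

$$V(x,p')+V(x',p)=\langle x-x',p-p'\rangle . \tag{2.3}$$

**Lemma 2.1** (Singer [20], Pełczyński [21]) *A nonreflexive Banach space contains a bounded basic sequence on whose terms some continuous linear functional is identically $1$.*

**Lemma 2.2** (James [22]) *If $E$ is not superreflexive, then for every $m$ there are $e_1,\dots,e_m\in B_E$ and $y_1,\dots,y_m\in2B_{E^*}$ with*

$$\langle e_j,y_i\rangle=1\quad(i\le j),\qquad \langle e_j,y_i\rangle=0\quad(i>j). \tag{2.4}$$

**Lemma 2.3** (Troyanski [23], Enflo [24], Day [25]) *A reflexive space has an equivalent locally uniformly convex norm. A superreflexive space has an equivalent uniformly convex norm. If $E$ is uniformly convex, so is $\ell_2(E)$.*

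**Lemma 2.4** (see Kechris [26], Sections 12–15) *Let $X,Y$ be nonempty Polish spaces.*

(a) *Every Borel subset of $X$ is a one-to-one continuous image of a closed subset of $\mathbb N^{\mathbb N}$.*

(b) *There is a Borel map of $\{0,1\}^{\mathbb N}$ onto $X$.*

(c) *Every injective Borel map $X\to Y$ has a Borel left inverse.*

(d) *Every measurable map into $X$ from an arbitrary subset of a measurable space extends measurably to the whole space.*

**Lemma 2.5** (Debrunner and Flor [27]; see [28]) *A monotone subset of $E\times rB_{E^*}$ lies in the graph of a maximal monotone map with domain $E$ and range in $rB_{E^*}$.*

The next lemma is a version of a theorem of Reich [29]. We include the proof because we do not assume smoothness.

**Lemma 2.6** *Let $E$ be reflexive and locally uniformly convex, let $A$ be maximal monotone with a zero $z$, and let $w\in E^*$. For $k\ge1$ there are $y_k\in E$ and $j_k\in Jy_k$ with $(w-j_k)/k\in Ay_k$. They satisfy $\|y_k\|\le\|z\|+2\|w\|$, and $y_k$ converges strongly to the minimizer $y$ of $h=V(\cdot,w)$ on $A^{-1}0$.*

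*Proof* The map $A+k^{-1}J$ is surjective [30], which gives $y_k$ and $j_k$. For any zero $z'$, monotonicity gives $\langle z'-y_k,j_k-w\rangle\ge0$. Since $j_k-w\in\partial h(y_k)$, we get $h(y_k)\le h(z')$. The bound now follows from (2.1).

Hence $(w-j_k)/k\to0$. By maximality, each weak cluster point of $\{y_k\}$ is a zero. It minimizes the strictly convex function $h$ on $A^{-1}0$, so it equals $y$. Thus $y_k\rightharpoonup y$ and $h(y_k)\to h(y)$. Therefore $\|y_k\|\to\|y\|$, and $y_k\to y$. □

**Definition 2.7** (Methods) A *query* is a set $Q\subset E\times E^*$ containing at most one point of the form $(y,0)$. A *correct answer* for $A$ is a pair $(y,a)\in Q$ with $a\in Ay$, or the word "none" if no such pair exists. When $A=\partial f$, the pair is accompanied by $f(y)$.

A *method* is any rule that assigns a query $Q_n$ and an approximation $x_n\in E$ to the first $n-1$ answers. It is a *first-order method* if always $Q_n=\{x_n\}\times E^*$. No continuity, measurability or computability of the rule is required.

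Resolvents are also queries; see Section 5. The restriction on $Q$ excludes $Q=E\times\{0\}$, which would simply ask for a solution.

For reflexive and strictly convex $E$, we write (1.2) in the dual variable, with $p_1,w\in E^*$:

$$p_{n+1}=p_n-\lambda_na_n-\lambda_n\theta_n(p_n-w),\qquad x_n=J^{-1}p_n,\quad a_n\in Ax_n. \tag{2.5}$$

Unfolding gives

$$p_n=w_n-\sum_{j<n}\lambda_{nj}a_j, \tag{2.6}$$

where $w_n$ is a preassigned point of the segment $[p_1,w]$ and $\lambda_{nj}=\lambda_j\prod_{j<i<n}(1-\lambda_i\theta_i)>0$. Put $\Lambda_n=\sum_{j<n}\lambda_{nj}$.

**Definition 2.8** (Preassigned parameters) Consider all maximal monotone maps with domain $E$, range in $B_{E^*}$ and a zero in $B_E$. Sequences $\{\lambda_n\},\{\theta_n\}\subset(0,1)$ are *admissible* if, for each such map, every sequence $\{x_n\}$ generated by (2.5) with $p_1=w=0$ converges strongly to a zero. They are *stable* if all these sequences lie in one ball.

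**Remark 1** Admissible parameters satisfy $\sup\Lambda_n=\infty$. Otherwise take $A=\partial(\delta\|\cdot-e\|)$, with $\|e\|=1$ and $\delta>0$ small. Then $\|x_n\|\le\delta\Lambda_n\le\frac12$, while the only zero is $e$.

## 3 Main results

We begin with a smooth substitute for the maximum that ignores small entries. Fix numbers $\gamma_i\in(0,1]$, $i\ge1$. For $t\in c_0$ put $t^+=\sup_it_i\ge0$ and

$$M(t)=\sup\Big\{\sum_i\mu_it_i-\tfrac12\|\mu\|_1^2-\tfrac12\sum_i\gamma_i\mu_i^2:\ \mu\ge0,\ \|\mu\|_1\le1\Big\}.$$

If $t^+=0$, let $\nu(t)=0$. Otherwise let $\nu(t)$ be the positive root of

$$\sum_i(t_i-\nu)_+/\gamma_i=\min\{\nu,1\}. \tag{3.1}$$

This root exists and is unique, because the left side is continuous and strictly decreasing on $(0,t^+]$ and vanishes from $t^+$ on. Put $\mu_i(t)=(t_i-\nu(t))_+/\gamma_i$.

**Lemma 3.1**

(a) *$M$ is convex, coordinatewise nondecreasing, $1$-Lipschitz and continuously Fréchet differentiable, with $M'=\mu$. The function $\nu$ is $1$-Lipschitz.*

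(b) *We have $\frac14\min\{t^+,1\}^2\le M(t)\le\frac12(t^+)^2$ and $\|\mu(t)\|_1\ge\frac12\min\{t^+,1\}$. Also $\nu(t)\ge t_i-\gamma_i$ for all $i$.*

(c) *If $t'$ differs from $t$ only in coordinates where $t_i,t_i'\le\nu(t)$, then $M(t')=M(t)$ and $\mu(t')=\mu(t)$.*

(d) *If all $\gamma_i=1$, then $\|\mu(t)-\mu(t')\|_2\le\|t-t'\|_2$.*

*Proof* At $\mu(t)$, the $i$th partial derivative of the concave objective is at most $\nu-\min\{\nu,1\}$, with equality if $\mu_i(t)>0$. This number is nonnegative, and it is positive only if $\|\mu(t)\|_1=1$. Hence $\mu(t)$ is a maximizer, and so a subgradient of $M$ at $t$. Convexity, monotonicity and the Lipschitz bound follow from the definition of $M$.

If $\nu(t')>\nu(t)+\|t-t'\|_\infty$, the left side of (3.1) is strictly smaller for $t'$ than for $t$, while the right side is not. So $\nu$ is $1$-Lipschitz.

Near a point with $\nu>0$, only a fixed finite set of the $\mu_i$ can be nonzero. Also $\|\mu\|_1\le\nu$ everywhere. Thus $\mu:c_0\to\ell_1$ is a continuous selection of $\partial M$, which proves (a).

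For the lower bound on $M$, put mass $\frac12\min\{t^+,1\}$ on a largest coordinate. The upper bound follows from $\sum\mu_it_i\le t^+\|\mu\|_1$. The rest of (b) follows from $t_i-\nu\le\gamma_i\mu_i\le\min\{\nu,\gamma_i\}$.

In (c), the root $\nu$ is unchanged. For (d), adding the optimality inequalities at $t$ and $t'$ gives $\|\mu(t)-\mu(t')\|_2^2\le\langle t-t',\mu(t)-\mu(t')\rangle$. □

Let $S$ be the set of finite sequences in $\mathbb N$. We write $si$ for $s$ followed by $i$, and $b|n$ for the first $n$ terms of $b$. The space $2^S$ of subsets of $S$ carries the product topology. A *branch* of $T\subset S$ is a $b\in\mathbb N^{\mathbb N}$ with $b|n\in T$ for all $n\ge0$. Let $\mathcal T\subset2^S$ consist of the sets $T$ with exactly one branch, denoted $b_T$.

It is classical that no Borel map finds $b_T$ from $T$. We need a randomized form of this fact, which we prove by the usual diagonal argument.

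**Lemma 3.2** *Let $(\Omega,\mathbb P)$ be a probability space and let $G:\mathcal T\times\Omega\to\mathbb N^{\mathbb N}$ be jointly measurable. Then $\mathbb P(G(T,\cdot)=b_T)=0$ for some $T\in\mathcal T$.*

*Proof* Extend $G$ to $2^S\times\Omega$ by Lemma 2.4(d), and put $C=\{0,1\}^{\mathbb N}$. Define $\Psi(T)\in C$ digit by digit. Choose $\Psi_l(T)$ to give the smaller probability to the event

$$G_j(T,\cdot)\equiv\Psi_j(T)\pmod2\quad\text{for all }j\le l,$$

taking $0$ in case of a tie. This probability is at most $2^{-l-1}$, and $\Psi$ is Borel by Fubini's theorem. It therefore suffices to find $T\in\mathcal T$ with $b_T\equiv\Psi(T)\pmod 2$.

The continuous maps $C\to2^S$ form a Polish space. Let $\omega\mapsto\Gamma_\omega$ be a Borel map of $C$ onto it. Then $\beta(\omega)=\Psi(\Gamma_\omega(\omega))$ is Borel. Choose a closed set $D\subset\mathbb N^{\mathbb N}$ and a continuous bijection $(\pi_1,\pi_2)$ of $D$ onto the graph of $\beta$. The set

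$$P=\{(\pi_1(d),\,2d+\pi_2(d)):d\in D\}\subset C\times\mathbb N^{\mathbb N}$$

is closed, since $d$ is recovered continuously from the second coordinate. Each section $P_\omega$ is a single point, congruent to $\beta(\omega)$ modulo $2$.

Let $\Gamma(\omega)$ consist of all $b|n$ such that $(\omega',b)\in P$ for some $\omega'$ with $\omega'|n=\omega|n$. Whether $s\in\Gamma(\omega)$ depends on finitely many digits of $\omega$, so $\Gamma$ is continuous. Since $P$ is closed, the set of branches of $\Gamma(\omega)$ is $P_\omega$.

Now $\Gamma=\Gamma_{\omega_0}$ for some $\omega_0$. Then $T=\Gamma(\omega_0)$ belongs to $\mathcal T$, and $b_T\equiv\beta(\omega_0)=\Psi(T)$. □

For $b\in\mathbb N^{\mathbb N}$, define $m_b\in\ell_1(S)$ by $m_b(b|n)=2^{-n-1}$ for $n\ge0$, and $m_b=0$ elsewhere. The map $b\mapsto m_b$ is continuous and injective.

**Lemma 3.3** *Let $T\in\mathcal T$. The only function $x:S\to\mathbb R$ that satisfies*

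$$x(s)\ge0,\qquad x(\emptyset)\le\tfrac12,\qquad\sum_{i\le l}x(si)\le\tfrac12x(s)\qquad(s\in S,\ l\in\mathbb N), \tag{3.2}$$

$$x(s)\le0\qquad(s\notin T) \tag{3.3}$$

*and $\sum_sx(s)\ge1$ is $m_{b_T}$.*

*Proof* Clearly $m_{b_T}$ is a solution. For any solution, (3.2) bounds the sum over sequences of length $n$ by $2^{-n-1}$. The total is at least $1$, so $x(\emptyset)=\frac12$ and $\sum_ix(si)=\frac12x(s)$ for every $s$.

Thus every $s$ with $x(s)>0$ extends to an infinite sequence on all of whose initial segments $x$ is positive. By (3.3), that sequence is $b_T$. The equalities now give $x=m_{b_T}$. □

Let $\mathcal U(E)$ be the class of convex $1$-Lipschitz functions on $E$ that have exactly one minimizer $z_f$, with $z_f\in B_E$. If $E$ is separable, we also require a $1$-Lipschitz Fréchet derivative. Give $\mathcal U(E)$ the topology of uniform convergence on bounded sets.

Let $\mathcal L$ be a real-valued Borel function on the space of real sequences. We say that $x_n$ *$\mathcal L$-converges* to $z$ if $\mathcal L((\langle x_n,y\rangle)_n)=\langle z,y\rangle$ for every $y\in E^*$. For suitable $\mathcal L$ this is implied by weak convergence, by weak convergence of Cesàro means, or, after reindexing, by $z=\lim_{n_k}\cdots\lim_{n_1}x_{n_1,\dots,n_k}$.

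**Theorem 3.4** *Let $E$ be nonreflexive and let $\mathcal L$ be as above.*

(a) *For every method there are $f\in\mathcal U(E)$ and correct answers for $\partial f$ such that the approximations do not $\mathcal L$-converge to $z_f$.*

(b) *Let $(\Omega,\mathbb P)$ be a probability space. Let $X_n:\mathcal U(E)\times\Omega\to E$ be maps such that $\langle X_n,y\rangle$ is jointly measurable for each $y\in E^*$. Then there is $f\in\mathcal U(E)$ such that, almost surely, $X_n(f,\cdot)$ does not $\mathcal L$-converge to $z_f$.*

*In particular, both statements hold for weak convergence.*

*Proof* **Step 1: the functions.** By Lemma 2.1, choose a basic sequence in $\frac12B_E$ and $e^*\in E^*$ equal to $1$ on its terms. Label the terms $e_s$, $s\in S\cup\{*\}$, and let $Y$ be their closed span. Extend the coefficient functionals to $E$ and denote their values by $x(s)$.

For $T\subset S$ and $\xi\in[0,1]$, consider the system consisting of (3.2), (3.3) and

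$$x(*)\le r\quad(r\in\mathbb Q,\ r>\xi),\qquad x(*)\ge r\quad(r\in\mathbb Q,\ r<\xi), \tag{3.4}$$

$$\langle x,e^*\rangle\ge1+x(*),\qquad\operatorname{dist}(x,Y)\le0. \tag{3.5}$$

If $E$ is separable, replace the last condition by countably many linear inequalities defining $Y$.

On $Y$, the value of $e^*$ is the sum of the coefficients. By Lemma 3.3, for $T\in\mathcal T$ the system therefore has the unique solution

$$z=\xi e_*+\sum_sm_{b_T}(s)e_s\in B_E. \tag{3.6}$$

Only countably many inequalities occur as $T$ and $\xi$ vary. List them as $g_i(x)\le0$, $i\ge1$, scaled so that $g_i$ is convex and $2^{-i}$-Lipschitz with $|g_i(0)|\le2^{-i}$. Let $I(T,\xi)$ be the set of indices used by the system. It depends continuously on $T$. For any set $I$ of indices put

$$t_I(x)=(1_I(i)g_i(x))_i,\qquad f_I(x)=M(t_I(x)),$$

with all $\gamma_i=1$.

By Lemma 3.1, $f_I$ is convex, nonnegative and $1$-Lipschitz. It vanishes exactly where $g_i\le0$ for all $i\in I$. If $I$ and $I'$ agree on $\{1,\dots,m\}$, then

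$$|f_I(x)-f_{I'}(x)|\le2^{-m}(1+\|x\|). \tag{3.7}$$

In the separable case $t_I$ is an affine $1$-Lipschitz map into $\ell_2$, so $f_I'$ is $1$-Lipschitz by Lemma 3.1(d). Hence $f_{I(T,\xi)}\in\mathcal U(E)$ for $T\in\mathcal T$, with minimizer (3.6).

**Step 2: proof of (b).** Take $\xi=0$. By (3.7), the map $T\mapsto f_{I(T,0)}$ is continuous. Apply $\mathcal L$ to each $S$-coordinate of $X_n(f_{I(T,0)},\cdot)$, and then apply a Borel left inverse of $b\mapsto m_b\in\mathbb R^S$. This gives a measurable map $G:\mathcal T\times\Omega\to\mathbb N^{\mathbb N}$. By (3.6), $\mathcal L$-convergence to the minimizer implies $G=b_T$. Lemma 3.2 proves (b).

**Step 3: standard replies.** A *cylinder* is a set $Z_m(I)$ of all $I'$ that agree with $I$ on $\{1,\dots,m\}$. For each query $Q$ and cylinder $Z$, fix, if there is one, an answer other than "none" that is correct for every $f_{I'}$ with $I'\in Z$. The *standard reply* to $Q$ for $I$ is the answer fixed for $Z_m(I)$, with $m$ least possible. If there is no such $m$, the standard reply is "none".

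For each $Q$, the standard reply takes countably many values, each on a Borel set of $I$. Run the given method with standard replies. By induction on $n$, only countably many lists of $n$ replies occur, each on a Borel set of $I$. Consequently the coordinates of $x_n$ are Borel functions of $I$. Moreover, only countably many queries occur in all these runs together.

Choose $\xi\in[0,1]$ different from $y(*)$ for every point $(y,0)$ in any of these queries.

**Step 4: proof of (a).** We claim that the standard replies are correct when $I=I(T,\xi)$. It suffices to show that the reply is not "none" if the query contains a pair $(y,a)$ with $a\in\partial f_I(y)$.

Suppose $f_I(y)=0$. Then $y(*)=\xi$ by (3.4). Also $0\le f_I(x)\le\frac12\|x-y\|^2$ by Lemma 3.1(b), so $a=0$. This contradicts the choice of $\xi$.

Thus $f_I(y)>0$, and $\nu_0=\nu(t_I(y))>0$. On the ball $\|x-y\|\le\nu_0/2$ we have $\nu(t_I(x))\ge\nu_0/2$. For $m$ large, we also have $|g_i|\le\nu_0/2$ on this ball for all $i>m$. By Lemma 3.1(c), $f_{I'}=f_I$ on the ball for every $I'\in Z_m(I)$. So $(y,a,f_I(y))$ is correct throughout this cylinder, which proves the claim.

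The coordinates of the approximations are Borel functions of $T$. The argument of Step 2, with this $\xi$ and a one-point space $\Omega$, completes the proof. □

We turn to spaces that are not superreflexive.

**Lemma 3.5** *Suppose that $E$ is not superreflexive. Let $U\subset E$ and $W\subset E^*$ be finite-dimensional subspaces. For every $m$ there are $e_1,\dots,e_m\in B_E$ annihilated by $W$, and $y_1,\dots,y_m\in6B_{E^*}$ vanishing on $U$, that satisfy* (2.4).

*Proof* Enlarge $W$, keeping it finite-dimensional, so that $\|u\|\le2\sup_{y\in B_W}\langle u,y\rangle$ on $U$. Let $Z\subset E$ be the annihilator of $W$. Then $\|z\|\le3\|u+z\|$ for $u\in U$ and $z\in Z$.

Since $Z$ has finite codimension, it is not superreflexive. Apply Lemma 2.2 in $Z$. Extend the functionals by zero on $U$, and then to $E$ by the Hahn–Banach theorem. □

**Theorem 3.6** *Suppose that $E$ is not superreflexive, and let $\varepsilon_n\to0$. For every first-order method there is a convex, $1$-Lipschitz, continuously Fréchet differentiable function $f\ge0$, vanishing at a point of $B_E$, such that for all large $n$*

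$$\min_{j\le n}f(x_j)\ge\varepsilon_n,\qquad\operatorname{dist}\big(0,\operatorname{co}\{f'(x_1),\dots,f'(x_n)\}\big)\ge\varepsilon_n. \tag{3.8}$$

*Proof* Put $\delta_k=2^{-k}/36$ and $\tau_k=2^{-k-1}\delta_k$. Choose $0=N_0<N_1<\cdots$ so that $\varepsilon_n\le\tau_k^2/4$ whenever $k\ge2$ and $n>N_{k-1}$. Stage $k$ consists of the indices $N_{k-1}<n\le N_k$.

Choose strictly decreasing numbers $\beta_n$, with $\beta_n\in(2^{-k-1},2^{-k}]$ in stage $k$. Define $M$ using $\gamma_n=\delta_k(\beta_n-\beta_{n+1})$ in stage $k$.

When the method presents $x_n$ in stage $k$, we shall choose $b_n\in36B_{E^*}$ and put

$$\ell_n(x)=\delta_k(\langle x,b_n\rangle+\beta_n).$$

We then answer with the value and derivative at $x_n$ of $M(\ell_1,\dots,\ell_n,0,0,\dots)$. At the end of stage $k$ we shall choose a point $z_k\in B_E$.

At the start of stage $k$, apply Lemma 3.5. Take $U$ to be the span of the points $x_j$ and $z_l$ of earlier stages, and $W$ the span of the earlier $b_j$. We keep a pool $P$ of indices, initially $\{1,\dots,m\}$.

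Given $x_n$, let $a,a'\in P$ respectively maximize and minimize $\langle x_n,y_i\rangle$ over $i\in P$. Put $\omega=\langle x_n,y_a-y_{a'}\rangle\ge0$. The numbers $\langle e_j,y_a-y_{a'}\rangle$ belong to $\{-1,0,1\}$. By the pigeonhole principle there is $P'\subset P$, with $|P'|\ge|P|/15$, such that, for $j\in P'$:

- $\langle e_j,y_a-y_{a'}\rangle$ has a constant value $c$;
- $\langle x_n,y_j\rangle$ varies by at most $\omega/5$.

With $i=\min P'$ and $i'=\max P'$, set

$$b_n=y_a-y_{a'}+(1+c)(y_{i'}-y_i),$$

and replace $P$ by $P'\setminus\{i'\}$. By (2.4), $\langle e_j,b_n\rangle=-1$ for every $j$ in the new pool. We take $m$ so large that the pool is still nonempty at the end of the stage, and let $z_k=e_j$ for a surviving index $j$. By construction,

$$\langle z_k,b_n\rangle=-1\ \text{ if $n$ is in stage $k$},\qquad\langle z_k,b_n\rangle=0\ \text{ otherwise}. \tag{3.9}$$

We have $\langle x_n,b_n\rangle\ge3\omega/5\ge0$. A later $b_j$ of the same stage uses only indices in $P'$, so $\langle x_n,b_j\rangle\le3\omega/5$. The functionals of later stages vanish at $x_n$. Therefore

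$$\ell_n(x_n)\ge\tau_k,\qquad\ell_j(x_n)\le\ell_n(x_n)-\gamma_n\quad(j>n). \tag{3.10}$$

The map $x\mapsto(\ell_j(x))_j$ is affine and $1$-Lipschitz into $c_0$. Hence $f=M(\ell_1,\ell_2,\dots)$ has the stated regularity. By (3.10) and Lemma 3.1(b), (c), all our answers are correct for $f$. By (3.9), every $\ell_j$ is nonpositive at $\sum_k2^{-k}z_k\in B_E$, so $f$ vanishes there.

Finally, let $j\le N_k$. Lemma 3.1(b) gives $f(x_j)\ge\tau_k^2/4$. It also shows that $f'(x_j)$ is a nonnegative combination of $\ell_1',\dots,\ell_j'$ with total weight at least $\tau_k/2$. By (3.9),

$$\langle z_1+\dots+z_k,\,f'(x_j)\rangle\le-\delta_k\tau_k/2 .$$

Every convex combination of these derivatives thus has norm at least $\delta_k\tau_k/(2k)\ge\tau_k^2/4$. This proves (3.8) for $n>N_1$. □

The second estimate in (3.8) turns slow convergence into divergence when the coefficients are fixed in advance.

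**Corollary 3.7** *Suppose that $E$ is not superreflexive. Let $\Phi:E^*\to E$ satisfy $\|\Phi p\|\to\infty$ as $\|p\|\to\infty$. Let $\{w_n\}\subset E^*$ be bounded, and let $\lambda_{nj}\ge0$ have unbounded row sums $\Lambda_n=\sum_{j<n}\lambda_{nj}$. Then there is a function $f$ as in Theorem 3.6 for which the sequence*

$$x_n=\Phi\Big(w_n-\sum_{j<n}\lambda_{nj}f'(x_j)\Big)$$

*is unbounded.*

*Proof* The formula defines a first-order method. Take $\varepsilon_n=(1+\max_{l\le n}\Lambda_l)^{-1/2}$. For large $n$, the sum has norm at least $\varepsilon_n\Lambda_n$, and this sequence is unbounded. □

The next result depends on the norm itself, and not only on its equivalence class.

**Theorem 3.8** *Let $E$ be reflexive and strictly convex but not uniformly convex. Suppose that the parameters in* (2.5) *satisfy $\sup\Lambda_n=\infty$. For all $\delta,R>0$ there is a convex $\delta$-Lipschitz function $f\ge0$, vanishing at a point of $\delta B_E$, such that some run of* (2.5)*, with $A=\partial f$ and $p_1=w=0$, leaves $RB_E$.*

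*Proof* There is $\varepsilon\in(0,1]$ such that, for every $\eta>0$, some $z,d\in E$ satisfy

$$\|z\pm d\|=1,\qquad\|d\|\ge\varepsilon,\qquad\|z\|\ge1-\eta. \tag{3.11}$$

Put $\kappa=\varepsilon/8$, and choose $N$ with $\delta\kappa\Lambda_N/6>R$. Choose $r\in[1,2]$ so that none of the finitely many sums

$$\sum_{j<n}\lambda_{nj}\rho_j\qquad(2\le n\le N,\ \rho_j\in\{-1,r\})$$

is zero. Let $\sigma$ be their least modulus. Now take $z,d$ as in (3.11), with $\eta\le\kappa$ and $2\eta\max_{n\le N}\Lambda_n\le\sigma$.

Let $\varphi$ be a unit functional with $\varphi(z)=\|z\|$. Then $|\varphi(d)|\le\eta$. We have $\|d-tz\|\ge2\kappa$ for all real $t$: use the triangle inequality if $|t|\le\varepsilon/2$, and apply $\varphi$ otherwise. So there is a unit functional $\psi$ with $\psi(z)=0$ and $\psi(d)\ge2\kappa$. Define

$$f(x)=\frac\delta3\Big(\frac{\kappa\delta}2+\max\{\psi(x),-r\psi(x)\}-\kappa\varphi(x)\Big)_+ .$$

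This function is convex and $\delta$-Lipschitz, and $f(\delta z)=0$.

We show by induction that $f(x_n)>0$ for $n\le N$. This allows us to choose $a_n$ among $\frac\delta3(\psi-\kappa\varphi)$ and $\frac\delta3(-r\psi-\kappa\varphi)$. The claim holds at $x_1=0$. If these choices have been made before step $n$, then (2.6) gives

$$p_n=\tfrac\delta3(\kappa\Lambda_n\varphi+s_n\psi),\qquad|s_n|\ge\sigma .$$

The functional $p_n\neq0$ attains its norm at $\hat x=x_n/\|x_n\|$. Testing it also on $z\pm d$, we obtain

$$\kappa\Lambda_n+|s_n||\psi(\hat x)|\ge\|\kappa\Lambda_n\varphi+s_n\psi\|\ge\kappa\Lambda_n(1-2\eta)+2\kappa|s_n| .$$

Thus $|\psi(\hat x)|\ge\kappa\ge\kappa\varphi(\hat x)$, and $f(x_n)>0$.

Finally, $\|x_N\|\ge\langle z,p_N\rangle\ge\delta\kappa\Lambda_N/6>R$. □

For the positive result, divide the iteration (2.5) into stages $k=k_0,k_0+1,\dots$, where $k_0\ge2$. In stage $k$ let $\theta_n=1/k$. End the stage as soon as the product of its factors $1-\lambda_n\theta_n$ is at most $k^{-2}$. Consider the test

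$$V(x_n,p_{n+1})\le\lambda_n/k^2, \tag{3.12}$$

which requires no further value of $A$.

**Theorem 3.9** *Let $E$ be reflexive and locally uniformly convex. Let $A$ be bounded and maximal monotone with a zero $z$, and let $p_1,w\in E^*$. Put*

$$r=\|z\|+2\|w\|,\qquad R=2r+\max\{\|p_1\|,3r+2\},\qquad L=R+\|w\|+\sup_{\|x\|\le R,\ a\in Ax}\|a\|.$$

*In each of the following cases, $\|x_n\|\le R$ for all $n$, and $x_n$ converges strongly to a zero of $A$.*

(a) *$\lambda_n$ is the largest of $2^{-1},2^{-2},\dots$ satisfying* (3.12).

(b) *$E$ is uniformly convex, $k_0\ge L$, and $\lambda_n=\bar\lambda_k$ in stage $k$. Here $\bar\lambda_k\in(0,1)$ depends only on $E$ and $k$, and is chosen so that $\|J^{-1}p-J^{-1}p'\|\le k^{-3}$ whenever $\|p\|\le k$ and $\|p-p'\|\le k\bar\lambda_k$.*

*Proof* Take $y_k,j_k,y$ from Lemma 2.6. In stage $k$, monotonicity and (2.3) give

$$\langle x_n-y_k,\,a_n+\theta_n(p_n-w)\rangle\ge\theta_n\langle x_n-y_k,p_n-j_k\rangle\ge\theta_nV(y_k,p_n).$$

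If (3.12) holds, (2.2) yields

$$V(y_k,p_{n+1})\le(1-\lambda_n\theta_n)V(y_k,p_n)+\lambda_n\theta_n/k .$$

Let $q_k$ be the first dual iterate of stage $k$. As long as the tests hold, we obtain, for $n$ in stage $k$,

$$V(y_k,p_n)\le\max\{V(y_k,q_k),1/k\},\qquad V(y_k,q_{k+1})\le k^{-2}V(y_k,q_k)+1/k. \tag{3.13}$$

By (2.1), $\|q_{k+1}\|\le r+\frac12(r+\|q_k\|)+1$. Hence $\|q_k\|\le R-2r$, and then $\|p_n\|\le R$. It follows that $\|p_{n+1}-p_n\|\le L\lambda_n$. By (2.3), the next test is passed whenever

$$\|J^{-1}p_{n+1}-J^{-1}p_n\|\le1/(Lk^2).$$

In case (b) this holds at every step, by induction, and every stage is finite.

In case (a), continuity of $J^{-1}$ shows that $\lambda_n$ exists. If a stage were infinite, then $\sum\lambda_n<\infty$, so $p_n$ would converge in norm. By continuity at the limit, a fixed step $2^{-m}$ would pass the test for all large $n$. This contradicts $\lambda_n\to0$.

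On the bounded sets involved, $V$ is Lipschitz in its first variable, and $y_k\to y$. The second inequality of (3.13) gives $V(y,q_k)\to0$. The first then gives $V(y,p_n)\to0$. So $\|x_n\|\to\|y\|$ and $\langle x_n+y,p_n\rangle\to2\|y\|^2$. Local uniform convexity implies $x_n\to y$. □

## 4 Application to zeros of maximal monotone maps

**Theorem 4.1** *For a real Banach space $E$, the following are equivalent.*

(i) *$E$ is reflexive.*

(ii) *Some first-order method converges strongly to a zero of every bounded maximal monotone map that has one, whichever correct answers it receives.*

(iii) *Some method converges weakly to the minimizer of every $f\in\mathcal U(E)$, whichever correct answers it receives.*

*Proof* Lemma 2.3 and Theorem 3.9(a) give (i)⇒(ii). Subdifferentials of Lipschitz convex functions are bounded and maximal monotone, so (ii)⇒(iii). Theorem 3.4(a) gives (iii)⇒(i). □

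**Theorem 4.2** *A reflexive space has an equivalent strictly convex norm with admissible parameters if and only if it is superreflexive.*

*Proof* A superreflexive space can be given a uniformly convex norm. For the maps of Definition 2.8 we have $R\le7$ and $L\le8$, so Theorem 3.9(b) applies with $k_0=8$.

If the space is not superreflexive, apply Remark 1, formula (2.6) and Corollary 3.7 with $\Phi=J^{-1}$. □

**Theorem 4.3** *For a reflexive and strictly convex space $E$, the following are equivalent.*

(i) *$E$ is uniformly convex.*

(ii) *There are admissible and stable parameters for $E$.*

(iii) *There are admissible parameters for $\ell_2(E)$.*

*Proof* Theorem 3.9(b) and Lemma 2.3 show that (i) implies (ii) and (iii). If (i) fails, Remark 1 and Theorem 3.8 exclude (ii).

Suppose that (i) fails but (iii) holds. By Remark 1, Theorem 3.8 applies to these parameters. Let $f_k$ correspond to $\delta=2^{-k}$ and $R=k$, and put

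$$f(x)=\sum_{k\ge1}f_k(x^{(k)}),\qquad x=(x^{(k)})\in\ell_2(E).$$

This function is convex and $1$-Lipschitz, with a minimizer in the unit ball. Subgradients may be chosen coordinatewise, and $J^{-1}$ acts coordinatewise. The runs for the $f_k$ thus combine into one unbounded run for $f$, a contradiction. □

**Example 1** The space $(\bigoplus_n\ell_1^n)_{\ell_2}$ is reflexive but not superreflexive. After renorming, (2.5) converges there with the adaptive steps of Theorem 3.9(a). Yet no equivalent strictly convex norm has admissible preassigned parameters.

## 5 Consequences for proximal point algorithms

For $\lambda>0$, the resolvent equation $0\in J(y-x)+\lambda Ay$ corresponds to

$$Q=\{(y,a):-\lambda a\in J(y-x)\}.$$

The Bregman resolvent for a strictly convex function $h$ corresponds to

$$Q=\{(y,a):p-\lambda a\in\partial h(y)\}.$$

Both sets are queries in the sense of Definition 2.7. Anchoring, inertial terms, line searches and projections onto sets built from earlier answers can all be included in the rule.

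Since exact proximal points need not exist in a nonreflexive space, we also allow an *inexact proximal query*. Given $x\in E$ and $\lambda,\varepsilon>0$, it returns an $\varepsilon$-minimizer of $f+\|\cdot-x\|^2/(2\lambda)$.

**Corollary 5.1** *Let $E$ be nonreflexive. For every deterministic algorithm using values, the resolvents above and inexact proximal queries, there are $f\in\mathcal U(E)$ and correct answers for which it does not converge weakly to $z_f$.*

*Proof* Only the inexact queries need attention. The functions $f_I$ are $1$-Lipschitz, so the proximal minimization can be restricted to a ball independent of $I$. By (3.7), an $\varepsilon/2$-minimizer for $I$ is an $\varepsilon$-minimizer throughout a cylinder about $I$. These queries therefore always have a correct standard reply, and the proof of Theorem 3.4(a) applies unchanged. □

## 6 Application to Hammerstein equations

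Let $F:E\to2^{E^*}$ and $K:E^*\to E$ be bounded and maximal monotone. If $E$ is reflexive, then $A[u,v]=[Fu-v,Kv+u]$ is bounded and maximal monotone on $E\times E^*$ [7, 30]. Theorem 4.1 then provides a method that converges to a solution of

$$0\in u+KFu \tag{6.1}$$

whenever there is one. This is impossible in $C[0,1]$ and in $L_\infty[0,1]$.

**Theorem 6.1** *Let $E$ contain an isomorphic copy of $c_0$. There is a multivalued maximal monotone map $F$, with domain $E$ and bounded range, that has the following property. For every deterministic algorithm using values of $K$ and of a fixed selection of $F$, there is a Lipschitz monotone map $K:E^*\to E$ such that* (6.1) *has exactly one solution and the approximations do not converge weakly to it.*

*Proof* Index $c_0$ and $\ell_1$ by $S\cup\{*\}$, and enumerate $S$ as $s_1,s_2,\dots$. Define $B:\ell_1\to c_0$ by

$$(Bm)(s_n)=m(s_n)+2\sum_{j>n}m(s_j),\qquad(Bm)(*)=0 .$$

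This is a form of the well-known tail operator. It satisfies $\langle Bm,m\rangle=\Sigma(m)^2$, where $\Sigma(m)=\sum_{s\in S}m(s)$. It is injective on $\ell_1(S)$, because $Bm=0$ implies $m(s_{n+1})=-m(s_n)$.

Let $\iota:c_0\to E$ be an embedding. Hahn–Banach extensions of the coordinate functionals define a bounded linear map $\rho:\ell_1\to E^*$ with $\iota^*\rho=\mathrm{id}$. The set

$$\{(-\iota Bm,\rho m):\ \Sigma(m)=1,\ \|m\|_1\le2\}$$

is monotone, since the pairing vanishes on differences of its elements. Let $F$ be an extension given by Lemma 2.5.

On $\ell_1$, form the functions $f_I$ as in Theorem 3.4, using only the inequalities (3.2)–(3.4). Their linear parts are finitely supported, so $f_I'$ takes values in $c_0$. The map

$$K_I=\iota\circ(B+f_I')\circ\iota^*:E^*\to E$$

is Lipschitz and monotone.

Let $I=I(T,\xi)$ with $T\in\mathcal T$. Let $\bar m$ equal $m_{b_T}$ on $S$ and $\xi$ at $*$. Since $f_I(\bar m)=0$ and $f_I'(\bar m)=0$, the point $\bar u=-\iota B\bar m$ solves (6.1), with $\bar v=\rho\bar m\in F\bar u$.

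Suppose also that $v\in Fu$ and $u=-K_Iv$. With $m=\iota^*v$, monotonicity of $F$ and convexity of $f_I$ give

$$0\ge\langle K_Iv-K_I\bar v,\,v-\bar v\rangle\ge(\Sigma(m)-1)^2+f_I(m).$$

By Lemma 3.3 and (3.4), $m=\bar m$. So $u=\bar u$.

Define standard replies to the evaluations of $K_I$ as in Step 3 of Theorem 3.4. The answers for $F$ do not depend on $I$, so only countably many points $v$ are ever queried. Choose $\xi$ different from all their coordinates $(\iota^*v)(*)$. Then $f_I(\iota^*v)>0$ at each query when $I=I(T,\xi)$, and the standard replies are correct, as in Step 4.

The values of any functional on the approximations are now Borel functions of $T$. If the approximations converge weakly to $\bar u$, their limits under the extended coordinate functionals are the coordinates of $-Bm_{b_T}$. The map $b\mapsto Bm_b$ is continuous and injective. By Lemma 2.4(c), convergence for every $T\in\mathcal T$ would make $T\mapsto b_T$ measurable. This contradicts Lemma 3.2. □

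## 7 Application to convex minimization

Superreflexivity also decides whether any rate of convergence is possible, even with a constant that depends on the function. Sufficiency is the classical mirror descent estimate [9, 12].

**Theorem 7.1** *A real Banach space $E$ is superreflexive if and only if there are a first-order method and positive numbers $\varepsilon_n\to0$ with the following property. For every convex, $1$-Lipschitz, continuously Fréchet differentiable $f$ with a minimizer in $B_E$, there is a constant $C_f$ such that*

$$\min_{j\le n}f(x_j)-\min f\le C_f\,\varepsilon_n\qquad(n\ge1).$$

*Proof* Necessity follows from Theorem 3.6, applied to $\sqrt{\varepsilon_n}$.

For sufficiency, pass to a uniformly convex norm and use Theorem 3.9(b) with $p_1=w=0$. One value of $k_0$ serves for all the functions considered, and the iterates are uniformly bounded. For a minimizer $z$ in the original unit ball, (2.2) and (3.12) give, in stage $k$,

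$$\lambda_n(f(x_n)-f(z))\le V(z,p_n)-V(z,p_{n+1})+C\lambda_n/k ,$$

with $C$ independent of $f$. The stopping rule implies that the sum of the $\lambda_n$ over the stage is at least $k(1-k^{-2})$. Summing, we see that the least error in stage $k$ is $O(1/k)$. The stages do not depend on $f$, which gives the required $\varepsilon_n$. □

## 8 Conclusion

The geometric hypotheses of Theorem 1.1 play different roles. Uniform smoothness is not needed to obtain suitable parameters. Uniform convexity is equivalent to the existence of admissible, stable parameters. Superreflexivity is equivalent to the existence of admissible parameters after renorming. Reflexivity is equivalent to the existence of any convergent method. In particular, convergence theorems in $L_1[0,1]$ or $C[0,1]$ require assumptions beyond monotonicity, Lipschitz continuity and uniqueness of the zero.

Two questions are left open. We do not know whether stability can be omitted from Theorem 4.3(ii). We also have not characterized the spaces in which (6.1) can always be solved iteratively. Theorem 6.1 requires a copy of $c_0$ and a multivalued $F$, and it does not decide the case of $L_1$.
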